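\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[scale=0.8]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Strategic decentralization in composite congestion games\\ beyond binary choice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An atomic splittable player in a routing game may share her stock among independent deputies. For two parallel arcs, Wan proved that she has an optimal way of doing so, that it is worth as much as Stackelberg leadership, and that her opponents never gain. Under the same assumptions on the costs (convex, strictly increasing, continuously differentiable), this paper proves that an optimal decentralization exists in every network, provided that multiple equilibria are resolved in her favour. In series-parallel networks with common terminals and affine costs, $N$ atomic deputies suffice, where $N$ is the number of atomic players. This bound is sharp, and no bound in terms of $N$ and the graph holds if either the affine or the series-parallel hypothesis is dropped. The paper also determines the weight profiles for which decentralization matches leadership in all affine parallel networks, and those for which it does so in all series-parallel networks. Finally, with three parallel arcs and one nonlinear cost, decentralization can strictly benefit every player, which answers a question of Wan.
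\end{abstract}

\textbf{Keywords}~~ routing, decentralization, Stackelberg game, series-parallel network

\section{Introduction}
This paper extends the theory of strategic decentralization of Wan 2016 \cite{Wan16} from two parallel arcs to larger networks. A composite congestion game has nonatomic players, who take cheapest paths, and $N$ atomic players, each of whom spreads a stock over several paths so as to minimize its total cost. An atomic player \emph{decentralizes} by handing her stock to finitely many atomic deputies and to a population of nonatomic ones. Every deputy then plays for himself, and she pays all their costs.

With two parallel arcs, \cite{Wan16} shows that an optimal decentralization exists and needs at most one atomic deputy. It gives the player the cost of a Stackelberg leader. Moreover, no decentralization lowers the cost of an opponent. The existence proof rests on the reduction to one atomic deputy, which leaves a problem in one real variable.

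That reduction fails with three arcs. Let two atomic players of weight $12$ share parallel arcs with costs $t$, $t+12$ and $t+18$. Each pays $197\frac13$ at equilibrium. With one atomic deputy and some nonatomic ones, a player can bring her cost down to $195\frac14$ and no further. With two atomic deputies of weight $6$ she pays $195$.

Let player $N$, of weight $T$, be the one who decentralizes, and let $T^1\ge\dots\ge T^{N-1}$ be the weights of her atomic opponents. Costs are convex, strictly increasing and continuously differentiable. In (ii)--(iv) below, all players have the same origin and destination.

(i) An optimal decentralization exists in every network, for arbitrary origins and destinations (Theorem~\ref{thm:exist}). If an induced game has several equilibria, the best one for player $N$ is selected. This convention plays no role for parallel arcs or affine costs.

(ii) In affine series-parallel networks of any size, some optimal strategy has at most $N$ atomic deputies and no nonatomic ones, and $N$ cannot be lowered (Theorem~\ref{thm:N}). With quadratic costs on four parallel arcs, or affine costs on a fixed graph that is not series-parallel, the number needed is unbounded even for $N=2$ (Theorem~\ref{thm:many}).

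(iii) Decentralization matches Stackelberg leadership in every affine parallel network if and only if $jT^j\ge T$ for $1\le j<N$. It does so in every series-parallel network if and only if $N=1$ (Theorem~\ref{thm:stack}).

(iv) In affine series-parallel networks, no opponent gains from decentralization. With three parallel arcs and one nonlinear cost, all players can gain strictly (Theorem~\ref{thm:impact}).

Section~\ref{sec:model} gives the model and a formula for equilibrium costs. Section~\ref{sec:opt} treats optimal decentralization and leadership, and Section~\ref{sec:impact} the effect on the other players. Section~\ref{sec:disc} lists what remains open. All proofs are in Section~\ref{sec:proofs}.

\subsection*{Related literature}
The closest work is \cite{Wan16}, whose existence and leadership theorems do not appear to have been extended beyond two arcs. Wan 2012 \cite{Wan12} shows for parallel arcs that the cost of nonatomic players does not fall when members of a coalition become nonatomic. That paper, following Haurie and Marcotte 1985 \cite{HM}, also shows that vanishing atomic players become nonatomic in the limit. This idea underlies the proof of (i).

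Huang 2013 \cite{Huang} proves that collusion among atomic players cannot raise the social cost in ``well-designed'' networks with affine costs, and that it can without either hypothesis. The social cost assertion of Theorem~\ref{thm:impact} is essentially his, and the construction of equilibria in Lemma~\ref{lem:CE} is in the spirit of his flow-augmenting algorithm. Related comparisons of equilibria are made by Cominetti et al.\ 2009 \cite{CCS}, Bhaskar et al.\ 2010 \cite{BFH}, and Meunier and Pradeau 2015 \cite{MP}. For affine costs, the piecewise affine dependence of equilibria on demand is known \cite{CDS,KW}. So is the monotonicity of Wardrop flows in series-parallel networks, which is reproved below in the form needed.

Goldberg and Polpinit 2007 \cite{GP} bound the social cost of a selfish leader on affine parallel arcs. They conjecture that, against nonatomic followers, leadership leads to essentially the simultaneous equilibrium. Theorem~\ref{thm:stack} confirms this for series-parallel networks with convex costs.

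Two ideas come from oligopoly theory. In a linear Cournot market, a firm with $N-1$ rivals obtains the leader's profit by forming $N$ divisions (see Baye et al.\ 1996 \cite{BCJ} on divisionalization). The function $A_\alpha$ below plays the part of a supply function facing several demand levels, as in Klemperer and Meyer 1989 \cite{KM}.

\section{Model and preliminary results}\label{sec:model}
\subsection{Composite congestion games}
A network is a finite directed graph with arc set $E$ and per-unit costs $c_e$. The atomic players have weights $T^1\ge\dots\ge T^{N-1}>0$ and $T^N=T>0$. The nonatomic players have total weight $T^0\ge0$. Put $M=\sum_{j=0}^NT^j$.

\begin{assumption}\label{as}
Every $c_e$ is nonnegative, strictly increasing, convex and continuously differentiable on $[0,M]$.
\end{assumption}

This assumption is always in force. It implies that $c_e'(t)>0$ for $t>0$. A network is \emph{affine} if $c_e(t)=a_et+b_e$ for all $t\ge0$, with $a_e>0$ and $b_e\ge0$. It is \emph{series-parallel} if it is built from single arcs by series and parallel compositions.

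Except in Theorem~\ref{thm:exist}, everyone travels between the two terminals $O$ and $D$. Paths are identified with their incidence vectors, and $F\subset\mathbb R^E$ is their convex hull. A flow of weight $w$ is a point of $wF$. The \emph{load} $\xi$ is the sum of all flows, and a flow $z$ costs $z\cdot c(\xi)$, where $c(\xi)=(c_e(\xi_e))_e$.

Each atomic player's cost is convex in her own flow. Hence a profile is a \emph{composite equilibrium} (CE) \cite{Harker} if and only if each flow $z$, of weight $w$, minimizes over $z'\in wF$ the linear form
\begin{align}
&\textstyle\sum_e c_e(\xi_e)\,z'_e &&\text{if $z$ is nonatomic},\label{eq:na}\\
&\textstyle\sum_e \bigl(c_e(\xi_e)+z_ec'_e(\xi_e)\bigr)z'_e &&\text{if $z$ is atomic}.\label{eq:at}
\end{align}
The coefficients in \eqref{eq:at} are the player's \emph{marginal costs}.

A CE exists by Kakutani's theorem. On parallel arcs it is unique (\cite{RS}, \cite[Theorem 2.2]{Wan12}). In an affine network the CE are the minimizers of $\sum_e\bigl[b_e\xi_e+\frac{a_e}{2}(\xi_e^2+\sum_{z\text{ atomic}}z_e^2)\bigr]$, so the load, the atomic flows and all costs are unique. Uniqueness can fail otherwise; see \cite{Harks}.

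\subsection{Decentralization strategies}
A \emph{strategy} of player $N$ is a vector $\alpha=(\alpha^0,\dots,\alpha^n)$ with sum $T$, where $n\ge0$, $\alpha^0\ge0$ and $\alpha^1\ge\dots\ge\alpha^n>0$. It replaces her by nonatomic deputies of total weight $\alpha^0$ and atomic deputies of weights $\alpha^1,\dots,\alpha^n$. The \emph{trivial} strategy is $\bar\alpha=(0,T)$. The \emph{equal split} consists of $N$ atomic deputies of weight $T/N$.

Let $U(\alpha)$ be the least total cost of the deputies over the compact set of CE of the induced game. Put $U^*=\inf_\alpha U(\alpha)$, and call $\alpha$ \emph{optimal} if $U(\alpha)=U^*$.

\subsection{Equilibrium costs in affine series-parallel networks}
Let $P(q)$ be the cost of a shortest path at the Wardrop (purely nonatomic) equilibrium of weight $q$. In an affine series-parallel network, $P$ is concave and piecewise affine (Lemma~\ref{lem:W}). Denote its breakpoints by $0<q_1<\dots<q_L$ and the drop of its slope at $q_l$ by $\nu_l>0$. For $t\ge0$, define
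\[
A_\alpha(t)=\alpha^0+\sum_{i=1}^n\min(\alpha^i,t),\qquad
B(t)=T^0+t+\sum_{j=1}^{N-1}\min(T^j,t),\qquad
R_q(t)=t\,(q-B(t)).
\]
The \emph{thresholds} of $\alpha$ are the numbers $t_l=\min\{t\ge0: A_\alpha(t)+B(t)\ge q_l\}$.

\begin{theorem}\label{thm:formula}
In an affine series-parallel network there is a constant $C$, depending only on the network and on $M$, with the following property. At a CE induced by $\alpha$, an atomic player or deputy of weight $w$ pays $wC-\sum_l\nu_lt_l\min(w,t_l)$, and nonatomic players pay $C-\sum_l\nu_lt_l$ per unit. Consequently,
\begin{equation}\label{eq:U}
U(\alpha)=TC-\sum_{l=1}^L\nu_lR_{q_l}(t_l).
\end{equation}
\end{theorem}

Player $N$ thus faces $L$ problems in one variable, which she must solve with a single function $A_\alpha$. In the example of the introduction, $(q_1,q_2)=(12,24)$ and $U=195+(t_1-3)^2+\frac13(t_2-6)^2$. The equal split has thresholds $3$ and $6$. With at most one atomic deputy, $t_1=4-\alpha^0/3$ and $t_2=\max(8-\alpha^0/3,\,6)$, and the best choice is $\alpha^0=15/4$.

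\section{Optimal decentralization}\label{sec:opt}
\subsection{Existence and number of deputies}

\begin{theorem}\label{thm:exist}
Consider any network satisfying Assumption~\ref{as}. Let each atomic player, and each of finitely many nonatomic populations, have its own origin and destination, with deputies inheriting those of player $N$. Then $U$ attains its infimum: player $N$ has an optimal strategy, with finitely many atomic deputies.
\end{theorem}

For two parallel arcs this is the existence assertion of \cite[Theorem 3.1]{Wan16}. The next result replaces the reduction to one atomic deputy. It involves the condition
\begin{equation}\label{eq:H}
j\,T^j\ge T\qquad\text{for } j=1,\dots,N-1,
\end{equation}
which holds, for instance, when no atomic opponent is smaller than player $N$.

\begin{theorem}\label{thm:N}
1. In an affine series-parallel network, every strategy $\alpha$ is weakly dominated by the strategy $\tilde\alpha$ defined by $A_{\tilde\alpha}(t)=\min(A_\alpha(t),Nt)$. Hence some optimal strategy has at most $N$ atomic deputies and no nonatomic ones.

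2. If \eqref{eq:H} holds, the equal split is optimal in every affine series-parallel network.

3. For every profile of weights, there is an affine network of three parallel arcs in which every optimal strategy has at least $N$ atomic deputies.
\end{theorem}

The strategies in parts 1 and 2 can be written down without knowing the network. Both hypotheses of part 1 are needed.

\begin{theorem}\label{thm:many}
Let $n\ge1$. Each of the following classes contains a game with $N=2$ and $T^0=0$ in which every optimal strategy has more than $n$ atomic deputies:

(a) affine costs on a fixed two-terminal graph with $15$ arcs;

(b) polynomial costs of degree at most two on four parallel arcs.
\end{theorem}

So the number of deputies in Theorem~\ref{thm:exist} has no bound in terms of the graph and the number of players.

\subsection{Decentralization and Stackelberg leadership}
As a leader, player $N$ fixes a flow $x\in TF$, and her opponents then play a CE for the costs $c_e(x_e+\cdot)$. Let $\Pi^*$ be the infimum of her cost over all such $x$ and CE. A leader can copy the total flow of any set of deputies, so $\Pi^*\le U^*$. With two parallel arcs, equality always holds \cite[Theorem 3.2]{Wan16}.

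\begin{theorem}\label{thm:stack}
Fix the weights $T^0,\dots,T^N$.

1. If \eqref{eq:H} holds, then $U^*=\Pi^*$ in every affine parallel network. If it fails, then $U^*>\Pi^*$ in some affine network of three parallel arcs.

2. If $N=1$, then $U(\bar\alpha)=U^*=\Pi^*$ in every series-parallel network satisfying Assumption~\ref{as}, and every outcome that is optimal for the leader has the load of a CE of the original game. If $N\ge2$, then $U^*>\Pi^*$ in some affine series-parallel network with at most five arcs.
\end{theorem}

The obstruction in part 1 is that $A_\alpha$ is nondecreasing. When \eqref{eq:H} fails, player $N$ would like it to be smaller at a later threshold than at an earlier one. A leader can obtain this effect, and deputies cannot.

\section{Impact on the other players}\label{sec:impact}
Section 5 of \cite{Wan16} asks whether opponents remain unable to gain from decentralization outside the binary choice setting. They do in affine series-parallel networks, but not in general.

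\begin{theorem}\label{thm:impact}
1. In an affine series-parallel network, replacing $\bar\alpha$ by any strategy either leaves every player's cost unchanged, or strictly raises the cost of every opponent and the social cost.

2. There is a game with three atomic players and three parallel arcs, satisfying Assumption~\ref{as}, in which one player's decentralization strictly lowers the costs of all three.
\end{theorem}

In the example for part 2, the deputies crowd onto an arc whose cost is becoming steep. This pushes two large opponents towards an expensive arc that they had both been using too little.

\section{Discussion and perspectives}\label{sec:disc}
The conclusions of the binary choice theory have different ranges of validity. Existence extends to all networks. A bound on the number of deputies and the harm to opponents extend to affine series-parallel networks. The equivalence with leadership already depends on the weights for three affine arcs.

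Several questions are not settled here. Theorem~\ref{thm:exist} does not cover a player who expects the worst of several equilibria. For nonlinear costs and $N\ge2$, it does not describe the optimal strategies, as \cite{Wan16} does for two arcs. The largest value of $U^*/\Pi^*$ and the complexity of minimizing \eqref{eq:U} are also left open.

\section{Auxiliary results and proofs}\label{sec:proofs}
\subsection{Existence}
\begin{proof}[\textbf{Proof of Theorem~\ref{thm:exist}}]
Choose strategies $\alpha_k$ with $U(\alpha_k)\to U^*$, and for each $k$ a CE attaining $U(\alpha_k)$. Let $\xi_k$ be its load, $x_k^i$ the flow of deputy $i$, and $x_k$ the total flow of the deputies. Append atomic deputies of weight zero, so that $\alpha_k^i\le T/i$ for all $i\ge1$. By a diagonal extraction, assume that the opponents' flows converge, that $x_k\to x$ and $\xi_k\to\xi$, and that $(\alpha_k^i,x_k^i)\to(\alpha^i,x^i)$ for each $i\ge1$.

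Let $F^*$ be the convex hull of those paths of player $N$ that are shortest for $c(\xi)$. There is $\delta>0$ such that, for large $k$, each of her other paths costs at least $\delta$ more under $c(\xi_k)$ than each of these. Fix $n$ with $(T/n)\sum_ec_e'(M)<\delta$. For a deputy $i>n$, the marginal cost of a path exceeds its cost by an amount in $[0,\delta)$. Hence $x_k^i\in\alpha_k^iF^*$ for large $k$, simultaneously for all $i>n$ and for $i=0$. Summing and taking limits gives
\[
x^0:=x-\sum_{i=1}^nx^i\in\alpha^0F^*,\qquad\text{where }\ \alpha^0:=T-\sum_{i=1}^n\alpha^i.
\]
So $x^0$ satisfies \eqref{eq:na}. The equilibrium conditions of $x^1,\dots,x^n$ and of the opponents pass to the limit, because $c$ and $c'$ are continuous. After atomic deputies of weight zero are deleted, this is a CE for the strategy $(\alpha^0,\dots,\alpha^n)$. At this CE the deputies pay $x\cdot c(\xi)=U^*$.
\end{proof}

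\subsection{Equilibria in affine series-parallel networks}
Write $\ip{z}{z'}=\sum_ea_ez_ez'_e$, and let $f(q)$ be the Wardrop flow of weight $q$.

\begin{lemma}\label{lem:W}
In an affine series-parallel network, $f$ and $P$ are continuous. There are $0=q_0<q_1<\dots<q_{L+1}=\infty$, flows $\pi_l\in F$ and numbers $\rho_1>\dots>\rho_{L+1}>0$ such that $f'=\pi_l$ and $P'=\rho_l$ on $(q_{l-1},q_l)$. Moreover:

(a) the support of $\pi_l$ is contained in that of $\pi_{l+1}$, and the support of $\pi_{L+1}$ is $E$;

(b) $\ip{\sigma}{\pi_l}\le\rho_l$ for all $\sigma\in F$, with equality if the support of $\sigma$ lies in that of $\pi_l$.
\end{lemma}
\begin{proof}
It suffices to check (b) for paths. The lemma is clear for one arc. Suppose that it holds for networks $G_1,G_2$, with functions $f_i,P_i$.

For their series composition, $f=(f_1,f_2)$ and $P=P_1+P_2$. The breakpoints are those of $G_1$ and $G_2$, and (b) follows by addition.

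For their parallel composition, let $W_i$ be the inverse of $P_i$, extended by $0$ below $P_i(0)$. Then $P$ is the inverse of $W_1+W_2$ on $[\min_iP_i(0),\infty)$, and $f(q)$ equals $f_i(W_i(P(q)))$ on $G_i$. The weight carried by each component is nondecreasing and tends to infinity. While only $G_i$ is used, $f$ and $P$ are those of $G_i$, and the paths of the other component are orthogonal to $f'$. When both are used,
\[
1/P'=1/P_1'+1/P_2',\qquad f'=(P'/P_i')\,f_i'\ \text{ on }G_i .
\]
This gives (a) and (b). The vector $f'$ changes only when the second component comes into use or a component passes one of its breakpoints. In each case $P'$ drops strictly.
\end{proof}

Put $\pi=\pi_{L+1}$, $\rho=\rho_{L+1}$ and $d_l=\pi_l-\pi_{l+1}$, and recall that $\nu_l=\rho_l-\rho_{l+1}$. The lemma gives $\ip{\pi_k}{\pi_l}=\rho_{\max(k,l)}$. Hence, for $\sigma\in F$ and $k\ne l$,
\begin{equation}\label{eq:orth}
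\ip{\sigma}{\pi}=\rho,\qquad \ip{\pi}{d_l}=\ip{d_k}{d_l}=0,\qquad \ip{d_l}{d_l}=\ip{\pi_1}{d_l}=\nu_l .
\end{equation}
A standard fact will be used several times. In an acyclic network, if a flow uses only shortest paths, then every path inside its support is shortest between its ends. Thus, for $Z>q_L$, all paths cost $P(Z)$ at the flow $f(Z)=Z\pi+\sum_lq_ld_l$. Define $C=P(Z)-(Z-M)\rho$, which does not depend on $Z>q_L$.

The next lemma allows a fixed flow $x$, so that it also applies to a leader.

\begin{lemma}\label{lem:CE}
In an affine series-parallel network, fix a flow $x=X\pi+\sum_ls_ld_l$ of weight $X\ge0$ such that the numbers $p_l=q_l-s_l$ are nonnegative and nondecreasing. Let the remaining weight $M-X$ belong to nonatomic players of weight $w^0$ and atomic players of weights $w^i$, $i\ge1$. Put
\[
t_l=\min\Bigl\{t\ge0: w^0+t+\sum_{i\ge1}\min(w^i,t)\ge p_l\Bigr\}.
\]
At their CE, an atomic player of weight $w$ uses $\varphi(w)=w\pi+\sum_l\min(w,t_l)d_l$, the flow $\pi_1$ uses only shortest paths, and
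\begin{equation}\label{eq:path}
\sigma\cdot c(\xi)=C-\sum_lt_l\ip{\sigma}{d_l}\qquad(\sigma\in F).
\end{equation}
In particular, $x\cdot c(\xi)=XC-\sum_l\nu_ls_lt_l$.
\end{lemma}
\begin{proof}
Set $t_0=p_0=0$ and $t_{L+1}=p_{L+1}=\infty$. The $t_l$ are nondecreasing, so
\[
\varphi(w)=\sum_{k=1}^{L+1}\bigl(\min(w,t_k)-\min(w,t_{k-1})\bigr)\pi_k
\]
lies in $wF$ and involves only those $\pi_k$ with $t_{k-1}<w$. Give the nonatomic players the flow $w^0\pi+\sum_l\min(w^0,p_l)d_l$. In the same way, it lies in $w^0F$ and involves only those $\pi_k$ with $p_{k-1}<w^0$. For these, $t_{k-1}=0$.

Add all the flows, including $x$. The coefficient of $d_l$ is $s_l+p_l-t_l$, both when $t_l>0$ and when $t_l=0$. Thus $\xi=M\pi+\sum_l(q_l-t_l)d_l$. For $Z>q_L$ we have $\sigma\cdot c(\xi)=P(Z)-\ip{\sigma}{f(Z)-\xi}$, which is \eqref{eq:path}.

It remains to check the equilibrium conditions. Fix $w\ge0$ and put $g_l=\max(t_l-w,0)$. Summation by parts gives
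\[
\sigma\cdot c(\xi)+\ip{\sigma}{\varphi(w)}
=C+w\rho-\sum_{l=1}^Lg_l\ip{\sigma}{d_l}
=C+(w+g_L)\rho-\sum_{l=1}^L(g_l-g_{l-1})\ip{\sigma}{\pi_l}.
\]
The differences $g_l-g_{l-1}$ are nonnegative and vanish unless $t_l>w$. If $t_{k-1}\le w<t_l$, then $k\le l$, so $\pi_k$ maximizes $\ip{\cdot}{\pi_l}$ on $F$ by Lemma~\ref{lem:W}. Hence every $\pi_k$ with $t_{k-1}\le w$ minimizes the left side over $\sigma\in F$. This is \eqref{eq:at} for $w=w^i$, and \eqref{eq:na} for $w=0$. Taking $w=0$ and $k=1$ gives the claim on $\pi_1$. The formula for $x\cdot c(\xi)$ follows from \eqref{eq:orth}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:formula}}]
Apply Lemma~\ref{lem:CE} with $x=0$ to the deputies and opponents together. By \eqref{eq:orth} and \eqref{eq:path}, the costs of $\varphi(w)$ and $\pi_1$ are as stated. The deputies therefore pay $TC-\sum_l\nu_lt_lA_\alpha(t_l)$ in total. Finally, $A_\alpha(t_l)=q_l-B(t_l)$ whenever $t_l>0$.
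\end{proof}

\subsection{The number of deputies}
The slopes of $B$ lie in $\{1,\dots,N\}$. For real $z$ and $q\ge0$, put
\[
\tau(z)=\min\{t\ge0:B(t)\ge z\},\qquad V(q)=\max\{R_q(t):t\ge\tau(q-T)\}.
\]
Since $A_\alpha\le T$, all thresholds satisfy $t_l\ge\tau(q_l-T)$. Hence
\begin{equation}\label{eq:V}
U(\alpha)\ge TC-\sum_l\nu_lV(q_l).
\end{equation}

For $0<q_1<q_2$ and $\rho>0$, let $G(q_1,q_2,\rho)$ consist of three parallel arcs with
\[
a=\bigl(\rho+2,\ (\rho+1)(\rho+2),\ \rho(\rho+1)\bigr),\qquad
b=\bigl(0,\ (\rho+2)q_1,\ q_1+(\rho+1)q_2\bigr).
\]
Its breakpoints are $q_1$ and $q_2$, and $\nu_1=\nu_2=1$. For $l=1,2,3$, the vectors $(a_e\pi_{l,e})_e$ are $(\rho+2,0,0)$, $(\rho+1,\rho+1,0)$ and $(\rho,\rho,\rho)$.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:N}}]
1. The function $\min(A_\alpha(t),Nt)$ is concave and piecewise affine, with slopes in $\{0,\dots,N\}$. It vanishes at $0$ and eventually equals $T$. Wherever its slope drops by $k$ at a point $t$, create $k$ atomic deputies of weight $t$. This defines $\tilde\alpha$, which has at most $N$ atomic deputies and no nonatomic ones.

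Its thresholds satisfy $\tilde t_l\ge t_l$. Suppose that $\tilde t_l>t_l$. Then $A_{\tilde\alpha}(\tilde t_l)=q_l-B(\tilde t_l)<A_\alpha(\tilde t_l)$, so $q_l-B(\tilde t_l)=N\tilde t_l$. For almost every $t\in(t_l,\tilde t_l)$,
\[
R_{q_l}'(t)=q_l-B(t)-tB'(t)>N\tilde t_l-Nt>0 .
\]
So $U(\tilde\alpha)\le U(\alpha)$ by \eqref{eq:U}. Now take $\alpha$ optimal, using Theorem~\ref{thm:exist}.

2. The equal split has the function $A(t)=\min(Nt,T)$. Let $t_l$ be its thresholds. If $B'(t)=j$, then either $j=N$ or $T^j\le t$. So \eqref{eq:H} gives $tB'(t)\ge A(t)$ away from the kinks of $B$. For $t>t_l$ it follows that $R'_{q_l}(t)<A(t)-tB'(t)\le0$. For $\tau(q_l-T)<t<t_l$ we have $A(t)<q_l-B(t)\le T$, so $A(t)=Nt$ and $R_{q_l}'(t)>Nt-tB'(t)\ge0$. Thus $R_{q_l}(t_l)=V(q_l)$ for all $l$, and the equal split gives equality in \eqref{eq:V}.

3. Take $G(q_1,q_2,1)$ with $T^0<q_1<q_2<T^0+\min_{1\le j\le N}T^j$. For $t\le q_l-T^0$ we have $R_{q_l}(t)=t(q_l-T^0-Nt)$, and $R_{q_l}$ is negative for larger $t$. Its only maximizer is $t_l=(q_l-T^0)/(2N)$, which is the threshold of the equal split. Every optimal $\alpha$ therefore has these two thresholds, and $A_\alpha(t_2)-A_\alpha(t_1)=N(t_2-t_1)$. The slope of $A_\alpha$ never exceeds the number of atomic deputies, so there are at least $N$ of them.
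\end{proof}

The two examples of Theorem~\ref{thm:many} reduce to the same linear model. Let $\Delta=\{x\in\mathbb R_+^m:\sum_rx_r=W\}$, where $m\ge3$. Let $\gamma:\Delta\to\mathbb R^m$ be affine, with
\begin{equation}\label{eq:mono}
(x-x')\cdot(\gamma(x)-\gamma(x'))>0\qquad\text{for }x\ne x'.
\end{equation}
Put $\Phi(x)=x\cdot\gamma(x)$. Say that a strategy $\alpha$ of total weight $W$ \emph{implements} $x$ if $x=\sum_ix^i$ for nonnegative vectors $x^i$ with coordinate sums $\alpha^i$, such that $x^0$ is carried by the smallest coordinates of $\gamma(x)$, and each $x^i$ with $i\ge1$ by the smallest coordinates of $\gamma(x)+x^i$.

\begin{lemma}\label{lem:lin}
A strategy implements at most one point. If a strategy with at most $n$ atomic deputies implements $x$, and $\gamma_1(x)<\gamma_2(x)<\gamma_3(x)$, then $x_2-x_3\le n(\gamma_3(x)-\gamma_2(x))$.
\end{lemma}
\begin{proof}
Suppose that one strategy implements $x$ and $\hat x$. Adding the optimality inequalities of all deputies gives $(x-\hat x)\cdot(\gamma(x)-\gamma(\hat x))+\sum_{i\ge1}|x^i-\hat x^i|^2\le0$, so $x=\hat x$. For the second claim, note that $x_2^0=0$. For $i\ge1$, either $x_2^i=0$ or $\gamma_2+x_2^i\le\gamma_3+x_3^i$. In both cases $x_2^i-x_3^i\le\gamma_3-\gamma_2$. Sum over $i$.
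\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:many}}]
Put $\delta=1/(4n)$.

(a) Let $m=3$ and $W=T=51/4$. Let $\alpha^*$ consist of one deputy of weight $12$ and $n$ deputies of weight $3\delta$. Give them the vectors $(4+\delta,4,4-\delta)$ and $(2\delta,\delta,0)$ respectively, with sum $x^*=(\frac92+\delta,\frac{17}4,4-\delta)$. Define $\gamma_r(x)=\beta_r+\theta_rx_r$ by
\[
\beta=(\tfrac32-2\delta,\ \tfrac32,\ \tfrac32+2\delta),\qquad
(\theta_rx_r^*)_r=(\tfrac72+\delta,\ \tfrac72,\ \tfrac72-\delta).
\]
Then $\frac23<\theta_r<1$ and $\gamma(x^*)=(5-\delta,5,5+\delta)$, so $\alpha^*$ implements $x^*$. The function $\Phi$ is strictly convex, and all its partial derivatives at $x^*$ equal $17/2$. So $x^*$ is its only minimizer on $\Delta$. Since $x_2^*-x_3^*=(n+1)\delta$, Lemma~\ref{lem:lin} shows that implementing $x^*$ takes more than $n$ atomic deputies.

To realize this model, let $h_r=\frac34(1-\theta_r)\in(0,\frac14)$ and let $Z$ be large. For $r=1,2,3$, take two nodes $u_r,v_r$ and five arcs, with the costs
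\[
Ou_r,\ v_rD:\ \ 2h_rt;\qquad u_rD,\ Ov_r:\ \ h_rt+\tfrac32Z;\qquad u_rv_r:\ \ (1-4h_r)t+\beta_r .
\]
The opponent has weight $2Z\sum_r1/h_r-2T/3$.

Any strategy $\alpha$ implements some $x$, obtained by minimizing $\sum_r(\beta_rx_r+\frac12\theta_rx_r^2)+\frac12\sum_{i\ge1}|x^i|^2$ over the vectors $x^i$. Send $x_r^i$ along the long path $Ou_rv_rD$. Let the opponent send $Z/h_r-x_r/3$ along each of the short paths $Ou_rD$ and $Ov_rD$.

The long path then costs $4Z+\gamma_r(x)$, and its marginal cost for atomic deputy $i$ is $4Z+\gamma_r(x)+x_r^i$. The short paths cost at least $\frac92Z$. The opponent's marginal cost is exactly $\frac{15}2Z$ on every short path, and $8Z+O(1)$ on every long path, uniformly in $\alpha$. So one large $Z$ makes this profile a CE for every $\alpha$, and $U(\alpha)=4ZT+\Phi(x)$. The optimal strategies are therefore those that implement $x^*$.

(b) Let $m=4$ and $W=99/4$. Let $\alpha^*$ consist of two deputies of weight $12$ and $n$ deputies of weight $3\delta$, with the vectors $(4+\delta,4,4-\delta,0)$ and $(2\delta,\delta,0,0)$. Their sum is $x^*=(\frac{17}2+2\delta,\frac{33}4,8-2\delta,0)$. Put
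\[
\gamma^*=(-1-\delta,\,-1,\,-1+\delta,\,3),\qquad \kappa=\bigl(\tfrac1{2(1+\delta)},\,\tfrac14,\,0,\,0\bigr).
\]
Then $\sum_r\gamma_r^*=0$, and $x_r^*+(2+\kappa_r)\gamma_r^*=6$ for all $r$. Define $\beta$ by $(1+\kappa_r)\beta_r=(2+\kappa_r)\gamma_r^*-x_r^*-\Lambda^*$, with $\Lambda^*$ chosen so that $\sum_r\beta_r=-W$. For small $\varepsilon>0$, take $T^1=4$, $T=\varepsilon W$, and four parallel arcs with costs
\[
c_r(t)=1+\varepsilon\beta_r+t+\tfrac12\kappa_r(t-1)^2 .
\]
These satisfy Assumption~\ref{as}.

Suppose that the deputies send $\varepsilon x$ in total, with $x\in\Delta$. Consider the equations stating that the opponent's marginal costs $c_r(\xi_r)+(\xi_r-\varepsilon x_r)c_r'(\xi_r)$ are equal and that $\sum_r\xi_r=4+\varepsilon W$. At $\varepsilon=0$ they are solved by $\xi_r=1$, where the $r$th marginal cost has derivative $2+\kappa_r>0$ in $\xi_r$. The implicit function theorem gives a solution for small $\varepsilon$. In it the opponent's flows are positive, so they form her unique best reply. Expanding to first order gives $c_r(\xi_r)=2+\varepsilon\gamma_r(x)+O(\varepsilon^2)$ uniformly on $\Delta$, where the affine map $\gamma$ and a scalar $\Lambda(x)$ are determined by
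\[
(2+\kappa_r)\gamma_r(x)=x_r+(1+\kappa_r)\beta_r+\Lambda(x),\qquad \sum_r\gamma_r(x)=0 .
\]
Thus $\gamma(x^*)=\gamma^*$, and $\alpha^*$ implements $x^*$.

Let $\eta=\gamma(x)-\gamma(x')$. Then $\sum_r\eta_r=0$, and $x_r-x_r'-(2+\kappa_r)\eta_r$ does not depend on $r$. Hence $(x-x')\cdot\eta=\sum_r(2+\kappa_r)\eta_r^2$, and $\eta=0$ forces $x=x'$. This proves \eqref{eq:mono}. For $x'=x^*$, the same relations give
\[
\Phi(x)-\Phi(x^*)=\sum_r\eta_r\bigl(x_r^*+(2+\kappa_r)\gamma_r^*\bigr)+(x-x^*)\cdot\eta=(x-x^*)\cdot\eta .
\]
So $x^*$ is the only minimizer of $\Phi$ on $\Delta$.

The deputies pay $2\varepsilon W+\varepsilon^2\Phi(x)+O(\varepsilon^3)$. An atomic deputy with flow $\varepsilon x^i$ has the marginal costs $2+\varepsilon(\gamma_r(x)+x_r^i)+O(\varepsilon^2)$. Consider equilibria with a bounded number of atomic deputies as $\varepsilon\to0$, and divide the deputies' weights and flows by $\varepsilon$. By \eqref{eq:na} and \eqref{eq:at}, every limit point consists of a strategy and a point that it implements. In particular, Lemma~\ref{lem:lin} gives $U(\varepsilon\alpha^*)=2\varepsilon W+\varepsilon^2(\Phi(x^*)+o(1))$.

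Suppose that, along a sequence $\varepsilon\to0$, some optimal strategy has at most $n$ atomic deputies. A limit point is then a strategy with at most $n$ atomic deputies that implements a point $x$ with $\Phi(x)\le\Phi(x^*)$. So $x=x^*$. This contradicts Lemma~\ref{lem:lin}, because $x_2^*-x_3^*=(n+2)\delta$. Every sufficiently small $\varepsilon$ therefore gives the required game.
\end{proof}

\subsection{Comparison with leadership}
On parallel arcs, the bound \eqref{eq:V} holds for a leader as well.

\begin{lemma}\label{lem:lead}
In an affine parallel network, $\Pi^*\ge TC-\sum_l\nu_lV(q_l)$.
\end{lemma}
\begin{proof}
Fix $x\in TF$. Mark with a tilde the objects attached to the affine costs $c_e(x_e+\cdot)$ and the total weight $M-T$. For large $Z$, all arcs have the same cost at $x+\tilde f(Z)$. So $x+\tilde f(Z)=f(Z+T)$ and $\tilde P(Z)=P(Z+T)$. It follows that $\tilde\pi=\pi$, $\tilde\rho=\rho$, $\tilde C=C$, and
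\[
x=T\pi+\sum_lq_ld_l-\sum_k\tilde q_k\tilde d_k .
\]
Apply Lemma~\ref{lem:CE} to the followers in the modified network, with no fixed flow. Their thresholds are $\tilde t_k=\tau(\tilde q_k)$. By \eqref{eq:path} and \eqref{eq:orth},
\begin{equation}\label{eq:gain}
TC-x\cdot c(\xi)=\Bigl\langle\sum_lq_ld_l,\ \sum_k\tilde t_k\tilde d_k\Bigr\rangle-\sum_k\tilde\nu_k\tilde q_k\tilde t_k .
\end{equation}
The two vectors in the inner product equal $\int_0^\infty(f'(z)-\pi)\,dz$ and $\int_0^\infty(\tilde f'(B(t))-\pi)\,dt$. Lemma~\ref{lem:W}(b), used in both networks, gives
\[
\ip{f'(z)-\pi}{\tilde f'(B(t))-\pi}\le\min\bigl(P'(z),\tilde P'(B(t))\bigr)-\rho
=\int_\rho^\infty\mathbf 1_{\{P'(z)>r\}}\,\mathbf 1_{\{\tilde P'(B(t))>r\}}\,dr .
\]
For $r>\rho$, let $Q(r)$ be the length of $\{z\ge0:P'(z)>r\}$. Thus $Q=q_l$ on $(\rho_{l+1},\rho_l)$, and $Q=0$ beyond $\rho_1$. Define $\tilde Q$ in the same way. The set $\{t\ge0:\tilde P'(B(t))>r\}$ has length $\tau(\tilde Q(r))$, and the last sum in \eqref{eq:gain} equals $\int_\rho^\infty\tilde Q\,\tau(\tilde Q)\,dr$. Integrating in $z$ and $t$, we obtain
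\begin{equation}\label{eq:layer}
TC-x\cdot c(\xi)\le\int_\rho^\infty\bigl(Q(r)-\tilde Q(r)\bigr)\,\tau(\tilde Q(r))\,dr .
\end{equation}

We claim that $\tilde Q\ge Q-T$. The flows $x+\tilde f(z)$ and $f(z+T)$ have the same weight, so the first is at most the second on some arc used by the second. Hence $\tilde P(z)\le P(z+T)$. An arc used by $\tilde f(z)$ has $b_e<\tilde P(z)$, so it is also used by $f(z+T)$. On parallel arcs, $1/P'$ is the sum of $1/a_e$ over the arcs in use. Therefore $\tilde P'(z)\ge P'(z+T)$ almost everywhere, which proves the claim.

Put $t=\tau(\tilde Q(r))$. Either $t=0$ or $B(t)=\tilde Q(r)$, so the integrand in \eqref{eq:layer} equals $R_{Q(r)}(t)$. By the claim, $t\ge\tau(Q(r)-T)$, so the integrand is at most $V(Q(r))$. Since $V(0)=0$, the integral is at most $\sum_l\nu_lV(q_l)$.
\end{proof}

\begin{lemma}\label{lem:jump}
If \eqref{eq:H} fails, there are $T^0<q_1<q_2$ such that any points $t_1,t_2$ attaining $V(q_1),V(q_2)$ satisfy $0<t_1<t_2$ and $q_1-B(t_1)>q_2-B(t_2)$.
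\end{lemma}
\begin{proof}
For $q>T^0$, let $\mathcal M(q)$ be the set of points attaining $V(q)$. We have $V(q)>0$, so $\mathcal M(q)\subset(0,q-T^0)$. By the maximum theorem, $\mathcal M$ has a closed graph.

If $q<q'$, $t\in\mathcal M(q)$ and $t'\in\mathcal M(q')$, then $t\le t'$. Otherwise both points would be feasible in both problems, and
\[
R_{q'}(t)-R_{q'}(t')=R_q(t)-R_q(t')+(q'-q)(t-t')>0 .
\]

Choose $w=T^j$ with $jw<T$. The one-sided slopes of $B$ satisfy $B'(w+)\le j$ and $B'(w-)>B'(w+)$. Suppose that $w\in\mathcal M(q)$. The right derivative of $R_q$ at $w$ is then nonpositive, so $q-B(w)\le wB'(w+)<T$. Hence points slightly below $w$ are feasible, and the left derivative $q-B(w)-wB'(w-)$ is negative. This is a contradiction, so $w$ belongs to no $\mathcal M(q)$.

The set $\mathcal M(q)$ lies below $w$ for $q$ near $T^0$, and above $w$ for $q>T+B(w)$. So there is $q^*>T^0$ such that it lies below $w$ for $q<q^*$ and above $w$ for $q>q^*$. Since the graph is closed and $w\notin\mathcal M(q^*)$, there is $\eta>0$ such that $\mathcal M(q)$ misses $(w-\eta,w+\eta)$ for all $q$ near $q^*$. Take $q_1<q^*<q_2$ in this neighbourhood, with $q_2-q_1<2\eta$. Then $B(t_2)-B(t_1)\ge t_2-t_1\ge2\eta>q_2-q_1$.
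\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:stack}}]
1. Under \eqref{eq:H}, the equal split gives equality in \eqref{eq:V}. So $\Pi^*\ge U^*$ by Lemma~\ref{lem:lead}.

Suppose that \eqref{eq:H} fails, and consider $G(q_1,q_2,\rho)$ with $q_1,q_2$ from Lemma~\ref{lem:jump}. Let $S$ be the maximum of $R_{q_1}(t_1)+R_{q_2}(t_2)$ over the thresholds of all strategies. It does not depend on $\rho$, it is attained by Theorem~\ref{thm:exist}, and $U^*=TC-S$. Positive thresholds satisfy
\[
q_1-B(t_1)=A_\alpha(t_1)\le A_\alpha(t_2)=q_2-B(t_2).
\]
Hence $S<V(q_1)+V(q_2)$ by Lemma~\ref{lem:jump}.

Slightly increase two points attaining $V(q_1)$ and $V(q_2)$. This gives $0<t_1'<t_2'$ such that the numbers $s_l=q_l-B(t_l')$ satisfy $s_l<T$ and $s_1t_1'+s_2t_2'>S$. The vector $x=T\pi+s_1d_1+s_2d_2$ has
\[
(a_ex_e)_e=\bigl(T\rho+s_1+s_2,\ (T-s_1)\rho-s_1+s_2,\ (T-s_2)\rho\bigr),
\]
so it is a flow when $\rho$ is large. By Lemma~\ref{lem:CE}, it costs the leader $TC-s_1t_1'-s_2t_2'<U^*$.

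2. \emph{The case $N=1$.} The followers take shortest paths. So an outcome with load $\xi$ costs the leader
\[
\Psi(\xi)=\xi\cdot c(\xi)-T^0\min_{\sigma\in F}\sigma\cdot c(\xi).
\]
Let $\xi$ be any minimizer of $\Psi$ on $MF$, and let $F^*$ be the convex hull of the shortest paths for $c(\xi)$. For every $z\in MF$, the derivative of $\Psi$ at $\xi$ in the direction $z-\xi$ is
\[
\max_{y\in T^0F^*}\ \sum_e\bigl(c_e(\xi_e)+(\xi_e-y_e)c_e'(\xi_e)\bigr)(z_e-\xi_e)\ \ge\ 0 .
\]
By the minimax theorem, a single $y\in T^0F^*$ makes the sum nonnegative for all $z$. Put $x=\xi-y$ and $\hat c_e=c_e(\xi_e)+x_ec_e'(\xi_e)$. Then $y$ uses only shortest paths for $c=c(\xi)$, and $\xi$ uses only shortest paths for $\hat c$.

We show that $x\ge0$. The vector $x$ obeys flow conservation, so it has a net value through each component of the series-parallel decomposition. Its value through the whole network is $T>0$. Suppose that some $x_e<0$, and take a maximal component with negative value. Series composition preserves values, so this component is composed in parallel with one of positive value. By induction on the decomposition, the first component contains a path $\sigma_-$ between its terminals on which $x<0$. Likewise, the second contains a path $\sigma_+$ with the same ends on which $x>0$. Now $y>0$ on $\sigma_-$ and $\xi>0$ on $\sigma_+$. Therefore
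\[
\hat c\cdot\sigma_+\le\hat c\cdot\sigma_-\le c\cdot\sigma_-\le c\cdot\sigma_+<\hat c\cdot\sigma_+,
\]
which is absurd.

So $x\in TF$. Its support lies in that of $\xi$, so it satisfies \eqref{eq:at}, and $(x,y)$ is a CE. Hence $U(\bar\alpha)\le\min\Psi\le\Pi^*\le U^*\le U(\bar\alpha)$. The load of an optimal outcome for the leader therefore minimizes $\Psi$, and every minimizer has just been shown to be the load of a CE.

\emph{The case $N\ge2$.} By part 1 we may assume \eqref{eq:H}, so that $T^1\ge T$. Choose $t_1<T^1<t_2$, neither a kink of $B$, with $t_2-t_1<T/2$. Then $t_1>T/N$, $B'(t_1)\ge2$ and $B'(t_2)=1$. Put
\[
q_l=T+B(t_l),\qquad \mu_l=t_l-T/B'(t_l),
\]
and note that $\mu_1-\mu_2\ge t_1-t_2+T/2>0$.

Take three nodes $O,J,D$ and a large number $H$. There is one arc $OD$ of cost $t$, two arcs $OJ$ of costs $Ht$ and $t+b$, and two arcs $JD$ of costs $t$ and $t+b'$. The three arcs without a constant term carry Wardrop flow at every positive weight. Choose $b$ so that its arc comes into use at weight $q_1$, and then $b'$ so that its arc comes into use at weight $q_2$. The breakpoints are then $q_1$ and $q_2$. The equal split has thresholds $t_1,t_2$, and it is optimal by Theorem~\ref{thm:N}. So $U^*=TC-T(\nu_1t_1+\nu_2t_2)$.

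Let $\omega_l$ be the part of $\pi_l$ that passes through $J$. Then
\[
\omega_1=\frac1{H+2},\qquad \omega_2=\frac1{2+H/(H+1)}>\frac13 .
\]
Lemma~\ref{lem:W}(b), applied to the arc $OD$, gives $\rho_l=1-\omega_l$. Hence $\nu_l=\omega_{l+1}-\omega_l$. Consider
\[
x=T\pi_1+\varepsilon\Bigl(\frac{\nu_2}{\omega_2}\,d_1-d_2\Bigr).
\]
On the arc of cost $t+b$, the flows $\pi_1,\pi_2,\pi_3$ equal $0$, $\omega_2H/(H+1)$ and $\omega_3H/(H+1)$, so $x$ vanishes there. On the other four arcs, $x$ is positive for small $\varepsilon>0$. Lemma~\ref{lem:CE} applies with $s_1=T+\varepsilon\nu_2/\omega_2$ and $s_2=T-\varepsilon$, and the leader pays $TC-\sum_l\nu_ls_l\,\tau(q_l-s_l)$. At $\varepsilon=0$ this equals $U^*$, and its derivative in $\varepsilon$ is
\[
-\nu_2\bigl[(1-\omega_1/\omega_2)\mu_1-\mu_2\bigr].
\]
This is negative for large $H$. Hence $\Pi^*<U^*$.
\end{proof}

\subsection{The other players' costs}
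\begin{proof}[\textbf{Proof of Theorem~\ref{thm:impact}}]
1. Let $t_l$ and $\bar t_l$ be the thresholds of $\alpha$ and $\bar\alpha$. Since $A_\alpha(t)\ge\min(T,t)$, we have $t_l\le\bar t_l$. If equality holds for all $l$, then no cost changes, by Theorem~\ref{thm:formula}. Otherwise the same theorem shows that every opponent pays strictly more.

Summing all costs gives the social cost $MC-\sum_l\nu_lt_l(q_l-t_l)$. Suppose that $t_l<\bar t_l$. Then $t_l<T$, because $A_\alpha=A_{\bar\alpha}$ on $[T,\infty)$. So $q_l-\bar t_l\ge\min(T,\bar t_l)>t_l$, and
\[
\bar t_l(q_l-\bar t_l)-t_l(q_l-t_l)=(\bar t_l-t_l)(q_l-\bar t_l-t_l)>0 .
\]
The social cost therefore rises strictly as well.

2. Let $T^0=0$, $T^1=T^2=200$ and $T^3=70$, and take
\[
c_1(t)=t+\tfrac1{20}\max(t-246,0)^2,\qquad c_2(t)=t+40,\qquad c_3(t)=t+337 .
\]
Compare the trivial strategy of player 3 with the one that has only nonatomic deputies.
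\begin{center}
\begin{tabular}{lcc}
 & trivial strategy & nonatomic deputies\\ \hline
flow of player 3 & $(40,30,0)$ & $(70,0,0)$\\
flow of each opponent & $(103,93,4)$ & $(89,105,6)$\\
load $\xi$ & $(246,216,8)$ & $(248,210,12)$\\
$c(\xi)$ & $(246,256,345)$ & $(248.2,\,250,\,349)$\\
$c'(\xi)$ & $(1,1,1)$ & $(1.2,\,1,\,1)$\\ \hline
cost of player 3 & $17520$ & $17374$\\
cost of each opponent & $50526$ & $50433.8$
\end{tabular}
\end{center}
In the first profile, each opponent has marginal cost $349$ on every arc, and player 3 has marginal costs $(286,286,345)$. In the second, each opponent has marginal cost $355$ on every arc, and the deputies use the cheapest arc. So each profile is the unique CE of its game, and all three players pay less in the second.
\end{proof}

\end{document}
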